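# A Donsker theorem for generalized empirical processes with predictable weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study weighted empirical processes of conditionally i.i.d. observations in which each weight may depend on the earlier observations. The $\ell^2$ norm of the weights tends to one and their maximum tends to zero. The indexing class is pointwise separable, with a uniformly square integrable envelope. We prove a Donsker theorem when the class, divided by its envelope, is uniformly pregaussian and its local Gaussian widths are square summable along the scales $1/2,1/4,1/16,1/65536,\dots$ These conditions are strictly weaker than a finite uniform entropy integral. Square summability is the exact threshold among monotone bounds on the widths: beyond it, predictable weights can make the process diverge on a bounded uniform Donsker class.

**MSC subject classifications:** 60F17, 60G42, 60G57.

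**Keywords and phrases:** Empirical processes, predictable weights, uniform Donsker classes, random measures.

## 1. Introduction

Varron (2014, Theorem 2) extended the Koltchinskii–Pollard central limit theorem to randomly weighted sums of Dirac masses, whose atoms are i.i.d. given the whole sequence of weights. In that model one can freeze the weights and symmetrize. This is no longer possible when a weight is chosen after the preceding atoms have been seen. We show that the theorem survives in this situation, for far more classes than those with a finite entropy integral, but not for all uniform Donsker classes.

For each $n$, let $(\mathcal A_{i,n})_{i\ge0}$ be a filtration on $(\Omega,\mathcal A,\mathbb P)$, and let $\mathbf P_n$ be an $\mathcal A_{0,n}$-measurable random probability measure on a measurable space $\mathfrak X$. We assume that, for $i\geq 1$:

- $Y_{i,n}$ is $\mathcal A_{i,n}$-measurable, with conditional law $\mathbf P_n$ given $\mathcal A_{i-1,n}$;
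- $\beta_{i,n}$ is real and $\mathcal A_{i-1,n}$-measurable, and $\boldsymbol\beta_n=(\beta_{i,n})_{i\ge1}$ is almost surely absolutely summable.

Such weights are called *predictable*. They are *exogenous* if $\boldsymbol\beta_n$ is $\mathcal A_{0,n}$-measurable. Varron's model is the case of nonnegative exogenous weights, with $\mathcal A_{0,n}=\sigma(\boldsymbol\beta_n)$.

Throughout, $\mathcal F$ is a pointwise separable class of measurable functions: each member is the pointwise limit of a sequence from a fixed countable subclass $\mathcal F_0$. We fix a finite measurable envelope $F\ge1$, and assume that $\mathbb EF^2(Y_{1,n})<\infty$. The process of interest is
$$G_n(f):=\sum_{i\ge1}\beta_{i,n}\big(f(Y_{i,n})-\mathbf P_n(f)\big),\qquad f\in\mathcal F .$$
Stopping before $\sum_i|\beta_{i,n}|$ exceeds a given level shows that $\sum_i|\beta_{i,n}|F(Y_{i,n})<\infty$ almost surely. By dominated convergence, all the suprema of $G_n$ considered below can therefore be computed on $\mathcal F_0$.

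Write $\|z\|_{\mathcal H}:=\sup_{h\in\mathcal H}|z(h)|$. For a finite measure $\mu$, let $Z_\mu$ be the centered Gaussian process with covariance $\mu(hh')$, and put
$$\mathcal H(\mu,\delta):=\{h-h':\ h,h'\in\mathcal H,\ \|h-h'\|_{\mu,2}<\delta\}.$$
Our conditions bear on $\Phi:=\{f/F:\ f\in\mathcal F\}$. With $\mathcal Q_N$ the set of convex combinations of $N$ Dirac masses, define
$$T:=\sup_N\sup_{Q\in\mathcal Q_N}\mathbb E\|Z_Q\|_\Phi,\qquad \omega(\delta,N):=\sup_{Q\in\mathcal Q_N}\mathbb E\|Z_Q\|_{\Phi(Q,\delta)},\qquad\omega(\delta):=\sup_N\omega(\delta,N).$$
Finally, let $t_0:=1$, $t_{k+1}:=2^{t_k}$, $\log^*x:=\min\{k:t_k\ge x\}$, and
$$w_k:=\omega(1/t_k,\,t_{k+3})\le\omega(1/t_k).$$

## 2. Main results

**Theorem 1.** *Let the weights be predictable, with $\|\boldsymbol\beta_n\|_2\to1$ and $\|\boldsymbol\beta_n\|_\infty\to0$ in probability. Assume that*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb E\big(F^2(Y_{1,n})1_{\{F(Y_{1,n})>M\}}\big)=0,\tag{1}$$
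$$T<\infty\quad\text{and}\quad\lim_{\delta\to0}\omega(\delta)=0,\tag{2}$$
$$\sum_{k}w_k^2<\infty.\tag{3}$$
*Then there are processes $W_n$ on $\Omega\times[0,1]$ such that*
$$\|G_n-W_n\|_{\mathcal F}\to0\quad\text{in probability,}\tag{4}$$
*where, given $\mathcal A_{0,n}$, $W_n$ is a $\mathbf P_n$-Brownian bridge with bounded, $\|\cdot\|_{\mathbf P_n,2}$-uniformly continuous paths. For exogenous weights, (3) can be omitted.*

In particular,
$$d_{BL}(G_n,W_n):=\sup_B|\mathbb E^*B(G_n)-\mathbb E^*B(W_n)|\to0,$$
where $B$ ranges over the 1-Lipschitz maps from $\ell^\infty(\mathcal F)$ to $[-1,1]$.

**Remark 2.1.** Theorem 1 contains Theorem 2 of Varron (2014). That theorem assumes
$$\int_0^1\sqrt{H(\epsilon)}\,d\epsilon<\infty,\qquad H(\epsilon):=\sup_Q\log N\big(\epsilon\|F\|_{Q,2},\mathcal F,\|\cdot\|_{Q,2}\big).\tag{5}$$
For $Q\in\mathcal Q_N$, the $L^2(Q)$ entropy of $\Phi$ is at most $H(\epsilon)$, as one sees by normalizing $F^{-2}Q$. It is also at most $N\log(3/\epsilon)$ for $\epsilon\le 1$. Hence Dudley's entropy bound gives (2), and
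$$w_k\le C\int_{1/t_{k+3}}^{1/t_k}\sqrt{1+H(\epsilon)}\,d\epsilon+Ct_{k+3}^{-1/4}.$$
So (5) even implies $\sum w_k<\infty$. Varron also requires a single totally bounded semimetric that asymptotically controls all the $L^2(\mathbf P_n)$ distances (his condition (11)). No such hypothesis is needed here.

Conditions (2) and (3) are strictly weaker than (5). They hold whenever $T<\infty$ and
$$\omega(\delta)=O\big((\log^*(1/\delta))^{-a}\big)\quad\text{for some }a>1/2.\tag{6}$$
For instance, take $f_j(x)=x_j/(\sqrt{\log j}\,\log\log j)$, $j\ge16$, on $\{-1,1\}^{\mathbb N}$. Under the uniform law, the entropy is of order $\epsilon^{-2}\log^{-2}(1/\epsilon)$, so (5) fails. Gaussian union bounds, splitting the class at $\log j=1/\delta$, give $T<\infty$ and $\omega(\delta)=O(1/\log(1/\delta))$.

Our second result shows that neither the tower nor the square in (3) is an artifact of the proof.

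**Theorem 2.** *Let $(a_k)$ be positive and nonincreasing, with $\sum a_k^2=\infty$. There is a countable class $\mathcal F$ with envelope $F=1$ which satisfies (2) and*
$$w_k\le\omega(1/t_k)=O(a_k+2^{-k/3}),$$
*and which has the following property. For some i.i.d. sequence with a fixed law, there are nonnegative predictable weights with $\|\boldsymbol\beta_n\|_2=1$ and $\|\boldsymbol\beta_n\|_\infty\to0$, such that $\|G_n\|_{\mathcal F}\to\infty$ in probability.*

Thus (6) is not sufficient with $a=1/2$. The optimality concerns bounds on the $w_k$. We do not claim that (3) is necessary for each individual class.

**Remark 2.2.** These results relate to earlier work as follows.

1. Condition (2) is the Gaussian characterization of uniform Donsker classes of Giné and Zinn (1991), applied to $\Phi$; see also Sheehy and Wellner (1992). The exogenous case of Theorem 1 adapts their argument to weights. Our main contributions are the predictable case and Theorem 2. Varron (2016) treats exogenous weights under bracketing conditions.

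2. Koul and Ossiander (1994) handle predictable weights for distribution functions. For general martingale arrays, Nishiyama (2000) uses entropy conditions of bracketing type. Bae, Jun and Levental (2010) state a uniform central limit theorem under uniformly integrable entropy and a condition on conditional variances. Theorem 1 requires no finite entropy integral. Nor does it involve the sequential complexities of Rakhlin, Sridharan and Tewari (2015), which are already too large for half-lines.

3. The preprint of Nishiyama (2026) announces martingale limit theorems without entropy integrals. We do not rely on it: its i.i.d. criterion, $\epsilon^2\log N(\epsilon)\to0$, is Sudakov's necessary condition, which does not ensure that the Gaussian limit is bounded.

4. Several devices in the proofs are borrowed. The convexity argument in Lemma 4.2 is that of contraction principles with predictable multipliers (see Kwapień and Woyczyński (1992)). The table of observations is the reward-stack model of bandit theory (Lattimore and Szepesvári (2020, §4.6)). Theorem 2 adapts the coding of Maurey and Rosenthal (1977), in which earlier sets determine the size of the next one. Related trees separate adaptive from nonadaptive strategies in Gupta, Nagarajan and Singla (2017).

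Two applications are given in §3, and the theorems are proved in §4.

## 3. Some applications of Theorem 1

We write $\mathbb G_P$ for the $P$-Brownian bridge.

### 3.1. Stick breaking driven by the earlier atoms

Let $(Y_i)_{i\in\mathbb Z}$ be i.i.d. with law $P$. Let $\xi_i:=\psi(Y_{i-1},Y_{i-2},\dots)$, where $\psi$ is measurable, positive, and bounded away from $0$ and $\infty$. For large $n$, set
$$Pr_n:=\sum_{i\ge1}p_{i,n}\delta_{Y_i},\qquad p_{i,n}:=\frac{\xi_i}n\prod_{j=1}^{i-1}\Big(1-\frac{\xi_j}n\Big),\qquad\kappa:=\frac{\mathbb E\xi_1^2}{2\mathbb E\xi_1}.$$

**Corollary 1.** *If $P(F^2)<\infty$ and (2), (3) hold, then $\sqrt{n/\kappa}\,(Pr_n-P)$ converges weakly to $\mathbb G_P$ in $\ell^\infty(\mathcal F)$.*

*Proof.* The weights $\beta_{i,n}=\sqrt{n/\kappa}\,p_{i,n}$ are predictable and uniformly $O(n^{-1/2})$. The products $R_i=\prod_{j=1}^{i-1}(1-\xi_j/n)^2$ decrease, and their sum is $O(n)$. Telescoping gives $n^{-1}\sum2\xi_iR_i\to1$. By the ergodic theorem, the partial sums of $\xi_i^2-2\kappa\xi_i$ are almost surely $o(i)$. Summation by parts then gives $n^{-1}\sum(\xi_i^2-2\kappa\xi_i)R_i\to0$. Hence $\|\boldsymbol\beta_n\|_2^2=(\kappa n)^{-1}\sum\xi_i^2R_i\to1$, and Theorem 1 applies. ∎

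### 3.2. Dirichlet posteriors for arbitrary data

**Corollary 2.** *Assume (2), with $F$ constant. Let $D_{M,\alpha}$ be a Dirichlet process with concentration $M$ and mean $\alpha$. Then*
$$\sup_\alpha d_{BL}\big(\sqrt{M}(D_{M,\alpha}-\alpha),\mathbb G_\alpha\big)\to0\quad\text{as }M\to\infty.$$

*Proof.* The stick breaking weights $\boldsymbol p$ are independent of the atoms. With $d=(M+1)(M+2)(M+3)$, the Ewens formula gives
$$\mathbb E\|\boldsymbol p\|_2^2=1/(M+1),\qquad \mathbb E\|\boldsymbol p\|_2^4=(M+6)/d,\qquad \mathbb E\|\boldsymbol p\|_4^4=6/d.$$
So Theorem 1 applies to $\sqrt{M_n}\,\boldsymbol p$, along arbitrary sequences $M_n\to\infty$ and $\alpha_n$. ∎

After $n$ observations, a Dirichlet posterior is a Dirichlet process with concentration at least $n$. Its Gaussian approximation around the posterior mean is therefore uniform over the data and over the Dirichlet prior.

## 4. Proofs

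The letter $C$ denotes constants depending at most on $T$. Besides symmetrization, Lévy's inequality and the contraction principle (Ledoux and Talagrand (1991)), we use three Gaussian results. Let $\mathcal H\subset L^2(\mu)$ be finite.

- *Sudakov's inequality.* An $\epsilon$-separated subset of $\mathcal H$ has at most $\exp(C\epsilon^{-2}(\mathbb E\|Z_\mu\|_{\mathcal H})^2)$ points.
- *The majorizing measure theorem* (Talagrand (2014, Theorem 2.4.1)). There are partitions $\mathcal P_j$, $j\ge0$, of $\mathcal H$ into at most $2^{2^j}$ cells, such that $\sum_j2^{j/2}\operatorname{diam}\mathcal P_j(h)\le C\,\mathbb E\|Z_\mu\|_{\mathcal H}$ for all $h$. Here $\mathcal P_j(h)$ is the cell containing $h$.
- *Concentration.* If $M$ is a finite maximum of centered jointly Gaussian variables with variances at most $\rho^2$, then $\mathbb Ee^{\lambda(M-\mathbb EM)}\le e^{\lambda^2\rho^2/2}$ and $\operatorname{Var}M\le\rho^2$.

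### Proof of Theorem 1

Put $\Phi_0:=\{f/F:f\in\mathcal F_0\}$. We first collect some consequences of (2).

**Lemma 4.1.** *(a) For every probability measure $\nu$, we have $\mathbb E\|Z_\nu\|_{\Phi_0}\le T$ and $\mathbb E\|Z_\nu\|_{\Phi_0(\nu,\delta)}\le\omega(\delta)$. For $j\geq 0$, the class $\Phi_0$ can be split into at most $2^{2^j}$ cells of $L^2(\nu)$ diameter less than $C2^{-j/2}$.*

*(b) Let $\mu$ be a nonnegative combination of $N$ Dirac masses, with total mass $a^2$. Let $\mathcal K\subset\Phi-\Phi$ and $\rho:=\sup_{h\in\mathcal K}\|h\|_{\mu,2}$. Then, for $\gamma>0$,*
$$\mathbb E\|Z_\mu\|_{\mathcal K}\le\min\{2Ta,\ a\,\omega(\gamma,N)+2T\rho/\gamma\}.$$

*(c) If the $X_i$ are i.i.d. with law $P$, and the $u_i\ge0$ are bounded measurable functions, then*
$$\mathbb E\max_{q\le \ell}\sup_{h\in\Phi-\Phi}\Big|\sum_{i\le q}\big((u_ih^2)(X_i)-P(u_ih^2)\big)\Big|\le C\Big(\sum_{i\le \ell}P(u_i^2)\Big)^{1/2}.$$

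*Proof.* (a) On a finite subclass, approximate $\nu$ by empirical measures. The covariances converge, and strict inequalities between distances and $\delta$ are eventually preserved. Monotone convergence gives the two bounds, and Sudakov's inequality gives the partition.

(b) The first bound follows by scaling. If $\rho<\gamma a$, scaling also gives the bound $a\,\omega(\gamma,N)$. Otherwise $2Ta\le2T\rho/\gamma$.

(c) Symmetrization and Lévy's inequality bound the left side by $4\,\mathbb E\sup_h|\sum_{i\le\ell}\epsilon_i(u_ih^2)(X_i)|$, where the $\epsilon_i$ are independent random signs. The map $z\mapsto z^2/u$ is 4-Lipschitz on $[-2u,2u]$. By contraction, $h^2$ may thus be replaced by $h$, at the cost of a constant factor. Now replace the signs by Gaussian variables and use the first bound in (b). ∎

Choose positive numbers $\eta_n\to0$ such that $\mathbb P(\|\boldsymbol\beta_n\|_\infty>\eta_n)\to0$. Multiply $\beta_{i,n}$ by the indicator of
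$$\Big\{\sum_{j\le i}\beta_{j,n}^2\le4,\ \max_{j\le i}|\beta_{j,n}|\le\eta_n\Big\}.$$
This preserves predictability and exogeneity, and changes $G_n$ only on an event of vanishing probability. We may therefore assume that
$$\|\boldsymbol\beta_n\|_2\le2,\qquad\|\boldsymbol\beta_n\|_\infty\le\eta_n.$$
Put $\sigma_n:=\|F\|_{\mathbf P_n,2}\ge1$. By (1), $\mathbb E\sigma_n^2$ is bounded.

#### Step 1: Approximation of the marginals

Let $\mathcal W$ be the optimal transport cost on $\mathbb R^d$ for the cost $1\wedge|x-y|$. It metrizes weak convergence.

**Proposition 4.1.** *Let $\mathbf f_n\in\mathcal F_0^d$ be $\mathcal A_{0,n}$-measurable, with covariance matrix $\Sigma_n$ under $\mathbf P_n$. Then*
$$\Delta_n:=\mathcal W\big(\mathcal L(G_n(\mathbf f_n)\mid\mathcal A_{0,n}),\,N(0,\Sigma_n)\big)\to0\quad\text{in probability.}$$

*Proof.* Every subsequence has a further subsequence along which, almost surely,
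$$\mathbf P_n\big(F^21_{\{F>\eta_n^{-1/2}\}}\big)\to0,\qquad\mathbb E\big(\big|\|\boldsymbol\beta_n\|_2^2-1\big|\ \big|\ \mathcal A_{0,n}\big)\to0.$$
Fix such an outcome and a number $L$. Work under regular conditional laws, which exist because only countably many real variables are involved.

From any infinite set of these indices with $\sigma_n\le L$, extract a sequence along which $\Sigma_n\to\Sigma$. The martingale defining $G_n(\mathbf f_n)$ has predictable covariance $\|\boldsymbol\beta_n\|_2^2\Sigma_n$, which tends to $\Sigma$ in probability. Its conditional Lindeberg sum at level $\epsilon$ is at most
$$4d\,\mathbf P_n\big((F+L)^21_{\{\sqrt d\,\eta_n(F+L)>\epsilon\}}\big)\to0.$$
Truncate each series so that its remainder is negligible in $L^2$. The martingale central limit theorem with constant limiting covariance (Hall and Heyde (1980, Corollary 3.1)) then gives convergence to $N(0,\Sigma)$.

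Hence $\Delta_n1_{\{\sigma_n\le L\}}\to0$ in probability for every $L$. This suffices, since $\sigma_n$ is bounded in probability. ∎

#### Step 2: Equicontinuity

We condition on $\mathcal A_{0,n}$ and drop the index $n$. Thus $P$ is fixed, $\|\boldsymbol\beta\|_2\le2$ and $\|\boldsymbol\beta\|_\infty\le\eta$. Let $\sigma^2=P(F^2)$, and let $\nu$ be the probability measure $\sigma^{-2}F^2P$.

**Proposition 4.2.** *For predictable weights, $\delta>0$ and $k\ge4$,*
$$\mathbb E\|G\|_{\mathcal F(P,\delta\sigma)}\le C\sigma\Big[\omega(\delta)+\Big(\sum_{j\ge k-1}w_j^2\Big)^{1/2}+t_k^{-1/16}+t_k\,\nu(\eta F>\sigma/t_k)\Big].\tag{7}$$
*For deterministic weights and $\delta>0$,*
$$\mathbb E\|G\|_{\mathcal F(P,\delta\sigma)}\le C\sigma\big[\omega(\sqrt\delta)+\sqrt\delta+\delta^{-2}\nu(\eta F>\delta^2\sigma)\big].\tag{8}$$

By monotone convergence and Fatou's lemma, it is enough to treat a finite subclass of $\mathcal F_0$, and weights that vanish after a fixed time $I$. We keep $F$, $T$ and $\omega$ unchanged, and write $\mathcal H:=\Phi(\nu,\delta)$, which is now finite.

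*Proof of (8).* Let $s_i=|\beta_i|F(Y_i)/\sigma$, and let the $g_i$ be independent standard Gaussian variables. By symmetrization, the left side is at most $C\sigma\,\mathbb E\|\sum s_ig_i\delta_{Y_i}\|_{\mathcal H}$. The terms with $s_i>\delta^2$ contribute to this expectation at most
$$2\delta^{-2}\,\mathbb E\sum s_i^21_{\{s_i>\delta^2\}}\le8\delta^{-2}\nu(\eta F>\delta^2\sigma).$$
For $\mu=\sum s_i^21_{\{s_i\le\delta^2\}}\delta_{Y_i}$ we have $\mathbb E\mu(1)\le4$, and Lemma 4.1(c) gives $\mathbb E\max_{\mathcal H}\mu(h^2)\le C\delta^2$. Apply Lemma 4.1(b) with $\gamma=\sqrt\delta$. ∎

The proof of (7) rests on three lemmas. The first replaces the weights by a rule for reading a random table.

Choose $m_0$ such that $I4^{-m_0}\le1/2$ and $2^{-m_0}\le\eta$. The *rows* are the integers $0\le m\le m_0$ with $2^{-m}\le\eta$. Each *entry* $e=(m,l)$, $l\ge1$, carries a position $X_e$ with law $P$ and a standard Gaussian variable $g_e$. All these variables are independent. The *size* of the entry is
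$$s_e:=2^{-m}F(X_e)/\sigma.$$
At each of $I$ steps, a *rule* either passes or reads the first unread entry of some row. Its decision is a measurable function of what it has read so far. Let $S$ be the set of entries read, and let $N_m$ be the number of them in row $m$. We require that
$$\sum_m4^{-m}N_m\le1.\tag{9}$$

**Lemma 4.2.** *For some rule, $U:=\sum_{e\in S}s_eg_e\delta_{X_e}$ satisfies*
$$\mathbb E\|G\|_{\mathcal F(P,\delta\sigma)}\le8\sqrt{2\pi}\,\sigma\,\mathbb E\|U\|_{\mathcal H}.$$

*Proof.* Let $X$ have law $P$, let $\epsilon$ be a random sign, and let $g$ be standard Gaussian, all independent. If $\Psi$ is convex and Lipschitz on $\mathbb R^{\mathcal F}$ and $|a|\le b/\sqrt{2\pi}$, then
$$\mathbb E\Psi(z+a(\delta_X-P))\le\mathbb E\Psi(z+2|a|\epsilon\delta_X)\le\mathbb E\Psi(z+bg\delta_X).\tag{10}$$
The first inequality is symmetrization. For the second, the map $u\mapsto\mathbb E\Psi(z+u\epsilon\delta_X)$ is even and convex, and $2|a|\le b\,\mathbb E|g|$, so Jensen's inequality applies.

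For $r\in[0,1]$, define by backward induction
$$\Psi_I(z,r):=\max_{\|f-f'\|_{P,2}<\delta\sigma}|z(f)-z(f')|,\qquad\Psi_{i-1}(z,r):=\max_{b^2\le r}\mathbb E\Psi_i(z+bg\delta_X,r-b^2).$$
Here $b$ is either $0$ or $2^{-m}$ for some row $m$. Each $\Psi_i$ is convex and Lipschitz in $z$.

Let $b_i$ be the least number $2^{-m}$, $m\le m_0$, that is at least $|\beta_i|/8$. Then $b_i\le\max(|\beta_i|/4,2^{-m_0})$. So $b_i$ corresponds to a row, and $\sum_{i\le I} b_i^2\le1$. Put $c=1/(8\sqrt{2\pi})$. By (10) and predictability,
$$\Psi_i\Big(c\sum_{j\le i}\beta_j(\delta_{Y_j}-P),\ 1-\sum_{j\le i}b_j^2\Big)$$
is a supermartingale. Hence $c\,\mathbb E\|G\|_{\mathcal F(P,\delta\sigma)}\le\Psi_0(0,1)$.

Now start from $(0,1)$ and always take the least maximizing $b$. When $b=2^{-m}$, read the pair $(X,g)$ from row $m$. Given the past, this pair has law $P\otimes N(0,1)$, so this rule achieves $\Psi_0(0,1)=\sigma\,\mathbb E\|U\|_{\mathcal H}$. ∎

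Fix this rule, and put $p_m:=4^{-m}\mathbb EN_m$, so that $\sum p_m\le1$. Two properties follow from the definition of a rule:

- **(A)** The event $\{N_m\ge l\}$ is independent of the entries $(m,l')$ with $l'\ge l$.
- **(B)** For a fixed set $A$, the event $\{S=A\}$ depends only on the entries in $A$.

By (A), for every interval $J$,
$$\mathbb E\sum_{e\in S}s_e^21_{\{s_e\in J\}}=\sum_mp_m\,\nu(2^{-m}F/\sigma\in J)\le1.\tag{11}$$

**Lemma 4.3.** *For $\tau>0$, there is a random variable $D\geq0$ with $\mathbb ED\le C\tau$ such that*
$$\sum_{e\in S,\ s_e\le\tau}s_e^2h^2(X_e)\le\nu(h^2)+D\qquad\text{for all }h\in\Phi-\Phi.$$

*Proof.* Let $u_m=(2^{-m}F/\sigma)^21_{\{2^{-m}F/\sigma\le\tau\}}$. By (9), $\sum_mN_mP(u_mh^2)\le\nu(h^2)$. So we can take $D=\sum_mD_m$, where
$$D_m:=\max_h\Big|\sum_{l\le N_m}\big((u_mh^2)(X_{m,l})-P(u_mh^2)\big)\Big|.$$
If $\mathbb EN_m>0$, cut row $m$ into segments of length $\ell=\lceil\mathbb EN_m\rceil$. The expected number of segments entered is at most $\min(2,\mathbb EN_m)$. By (A), whether a segment is entered is independent of its content. Lemma 4.1(c) therefore gives
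$$\mathbb ED_m\le C\min(2,\mathbb EN_m)\sqrt{\ell P(u_m^2)}\le C\sqrt{p_m4^mP(u_m^2)}.$$
Finally, $\sum_m4^mP(u_m^2)=\nu(\sum_mu_m)\le4\tau^2/3$. The Cauchy–Schwarz inequality completes the proof. ∎

The next lemma is the central one. It shows that adaptivity brings almost no gain within a range of sizes, even an exponentially long one. The reason is that, by (9), only a few rows can be read deeply.

**Lemma 4.4.** *Let $j\ge4$, and let $(x,y)$ be either $(t_j,t_j^8)$ or $(t_j^8,t_{j+1})$. Let $U_{x,y}$ be the part of $U$ with sizes in $(1/y,1/x]$, and let $q$ be the value of (11) for this interval. For $\mathcal K=\Phi(\nu,Cx^{-1/4})$, with the constant of Lemma 4.1(a),*
$$\mathbb E\|U_{x,y}\|_{\mathcal K}\le w_{j-1}\sqrt q+Cx^{-1/16}.$$

*Proof.* In both cases $\log_2y\le Cx^{1/8}$. Let $\Pi$ be the set of all entries $(m,l)$ with $l\le4^m$ and size in $(1/y,1/x]$. It depends only on the positions, and
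$$\mathbb E|\Pi|\le\sum_m4^mP(F/\sigma>2^m/y)\le4y^2/3.\tag{12}$$
For $A\subset\Pi$, put $Z_A=\sum_{e\in A}s_eg_e\delta_{X_e}$ and $\mu_A=\sum_{e\in A}s_e^2\delta_{X_e}$. Let
$$\theta:=x^{-1/4},\qquad \Pi':=\{(m,l)\in\Pi:l\le\theta4^m\},\qquad S':=(S\cap\Pi)\setminus\Pi'.$$
Then $U_{x,y}=Z_{S\cap\Pi'}+Z_{S'}$.

*The beginnings of the rows.* By (B), the unread Gaussian variables remain centered given all the positions, the set $S$ and $(g_e)_{e\in S}$. Also,
$$\mathbb E\mu_{\Pi'}(1)\le\theta\sum_m\nu\big(1/y<2^{-m}F/\sigma\le1/x\big)\le\theta\log_2y.$$
By Jensen's inequality and Lemma 4.1(b),
$$\mathbb E\|Z_{S\cap\Pi'}\|_{\mathcal K}\le\mathbb E\|Z_{\Pi'}\|_{\mathcal K}\le2T\sqrt{\theta\log_2y}\le Cx^{-1/16}.\tag{13}$$

*The rows read deeply.* By (9), $S'$ meets at most $1/\theta$ rows. Given the positions, it is determined by its last element in each of those rows. It thus belongs to a list $\mathcal S$ of subsets of $\Pi$ which depends only on the positions and has at most $(1+|\Pi|)^{1/\theta}$ members. By (12),
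$$\mathbb E\log|\mathcal S|\le Cx^{3/8}.$$

Given the positions, define for each fixed $A\in\mathcal S$
$$M(A):=\mathbb E_g\|Z_A\|_{\mathcal K},\qquad\rho(A)^2:=\max_{h\in\mathcal K}\mu_A(h^2).$$
Since $S'\subset S$, Lemma 4.3 with $\tau=1/x$ gives $\mathbb E\rho(S')^2\le Cx^{-1/2}$. By Gaussian concentration, for $\lambda>0$,
$$\mathbb E_g\sum_{A\in\mathcal S}\exp\Big(\lambda\big(\|Z_A\|_{\mathcal K}-M(A)\big)-\tfrac12\lambda^2\rho(A)^2\Big)\le|\mathcal S|.$$
Keep only the term $A=S'$, apply Jensen's inequality, and integrate over the positions. With $\lambda=x^{7/16}$, we obtain
$$\mathbb E\|Z_{S'}\|_{\mathcal K}-\mathbb EM(S')\le\frac{\mathbb E\log|\mathcal S|}{\lambda}+\frac\lambda2\,\mathbb E\rho(S')^2\le Cx^{-1/16}.\tag{14}$$

Let $a^2=\mu_{S'}(1)$, so that $\mathbb Ea^2\le q\le1$. Lemma 4.1(b), with $\gamma=1/t_{j-1}$, gives
$$M(S')\le a\,w_{j-1}+2Tt_{j-1}\rho(S')+2Ta1_{\{|\Pi|>t_{j+2}\}}.$$
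Since $t_{j-1}\le\log_2x$, the second term has expectation at most $Cx^{-1/4}\log x$. By (12) and the Markov and Cauchy–Schwarz inequalities, the third has expectation at most $Ct_{j+1}t_{j+2}^{-1/2}\le C/x$. Together with (13) and (14), this proves the lemma. ∎

*Proof of (7).* Fix a representation $h=\phi_h-\phi_h'$ of each $h\in\mathcal H$, with $\phi_h,\phi_h'\in\Phi$. Take the partitions $\mathcal P_j$ of $\mathcal H$ given by the majorizing measure theorem in $L^2(\nu)$. Refine $\mathcal P_j$ according to the cells of Lemma 4.1(a) that contain $\phi_h$ and $\phi'_h$. Choose one point in each refined cell, and let $\pi_jh$ be the point chosen in the cell of $h$. Put $\pi_{-1}h=0$. Then $\pi_j$ takes at most $2^{3\cdot2^j}$ values, and
$$\sum_{j\ge0}2^{j/2}\|\pi_jh-\pi_{j-1}h\|_{\nu,2}\le C\,\mathbb E\|Z_\nu\|_{\mathcal H}\le C\omega(\delta),\tag{15}$$
$$h-\pi_jh\in\Phi(\nu,C2^{-j/2})+\Phi(\nu,C2^{-j/2}).\tag{16}$$

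Let $x_1<x_2<\cdots$ be the sequence $t_k,t_k^8,t_{k+1},t_{k+1}^8,\dots$ These numbers are powers of 4, say $x_r=4^{j_r}$. Put $U_r=U_{x_r,x_{r+1}}$, and let $U_0$ be the part of $U$ with sizes above $1/t_k$. Then
$$U(h)=U_0(h)+\sum_{r\ge1}U_r(h-\pi_{j_r}h)+\sum_{r\ge1}U_r(\pi_{j_r}h),\tag{17}$$
where only finitely many terms are nonzero. We bound the three parts in turn.

*First part.* By (A) and (11),
$$\mathbb E\|U_0\|_{\mathcal H}\le2t_k\,\mathbb E\sum_{e\in S}s_e^21_{\{s_e>1/t_k\}}\le2t_k\,\nu(\eta F>\sigma/t_k).$$

*Second part.* Use (16) and Lemma 4.4. By (11), the numbers $q$ attached to the different ranges have sum at most one. Each $j\ge k$ corresponds to two ranges. By the Cauchy–Schwarz inequality, the expected supremum of the second part is at most
$$2\sqrt2\Big(\sum_{j\ge k-1}w_j^2\Big)^{1/2}+Ct_k^{-1/16}.$$

*Third part.* It equals $\sum_{j\ge0}\overline U_j(\pi_jh-\pi_{j-1}h)$, where $\overline U_j:=\sum_{r:\,j_r\ge j}U_r$. This is the part of $U$ with sizes at most $\tau_j$, for a deterministic $\tau_j\le\min(4^{-j},1/t_k)$.

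Let $|u|\le4$ and $|\lambda|\le1/(4\tau_j)$. Suppose that the rule reads row $m$ at some step. Integrate first in $g$, and use $e^z\le1+2z$ on $[0,1/2]$. This shows that the increment of $\overline U_j(u)$ has conditional Laplace transform at $\lambda$ bounded by $\exp(\lambda^24^{-m}\nu(u^2))$. By (9), $\mathbb Ee^{\lambda\overline U_j(u)}\le e^{\lambda^2\nu(u^2)}$, and hence
$$\mathbb P\big(|\overline U_j(u)|>2\sqrt z\,\|u\|_{\nu,2}+8\tau_jz\big)\le2e^{-z},\qquad z>0.$$
Apply this with $z=v2^j$, $v\ge10$, to each of the at most $2^{6\cdot2^j}$ functions $\pi_jh-\pi_{j-1}h$, for every $j$. By (15), outside an event of probability $Ce^{-v/2}$, the third part is bounded uniformly in $h$ by
$$Cv\Big(\omega(\delta)+\sum_j2^j\tau_j\Big)\le Cv\big(\omega(\delta)+t_k^{-1/2}\big).$$
Integrating in $v$, adding the three bounds in (17) and using Lemma 4.2, we obtain (7). ∎

We now restore the index $n$. For fixed $\tau>0$, since $\sigma_n\ge1$, condition (1) gives
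$$\mathbb E\big(\sigma_n\,\nu_n(\eta_nF>\tau\sigma_n)\big)\le\mathbb E\,\mathbf P_n\big(F^21_{\{F>\tau/\eta_n\}}\big)\to0.$$
Integrate (7), then let $n\to\infty$, $\delta\to0$ and $k\to\infty$, in that order. For exogenous weights, use (8) instead. In both cases,
$$\lim_{\delta\to0}\limsup_{n\to\infty}\mathbb E\|G_n\|_{\mathcal F(\mathbf P_n,\delta\sigma_n)}=0.\tag{18}$$

#### Step 3: The coupling

We can write $Z_P=\mathbb G_P+gP$, with $g$ a standard Gaussian variable independent of $\mathbb G_P$. Jensen's inequality and Lemma 4.1(a) then give
$$\mathbb E\|\mathbb G_P\|_{\mathcal F_0(P,\delta\sigma)}\le\sigma\omega(\delta).\tag{19}$$
The class $\mathcal F_0$ is totally bounded in $L^2(P)$. Any bridge indexed by it therefore has bounded, uniformly continuous paths almost surely, and extends by continuity to $\mathcal F$.

Fix $\delta>0$. By Lemma 4.1(a), for some $d=d(\delta)$, there is a tuple in $\mathcal F_0^d$ whose open $L^2(\mathbf P_n)$ balls of radius $\delta\sigma_n$ cover $\mathcal F_0$. Let $\mathbf f_n$ be the first such tuple in a fixed enumeration. It is $\mathcal A_{0,n}$-measurable.

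Optimal couplings for a bounded continuous cost can be chosen measurably in their marginals (Villani (2009, Corollary 5.22)). Choose one for the two laws in Proposition 4.1. Extend its Gaussian coordinate to a $\mathbf P_n$-bridge on $\mathcal F_0$, using the conditional law of the remaining coordinates. The transfer theorem (Kallenberg (2002, Theorem 6.10)) realizes this bridge on $\Omega\times[0,1]$, jointly with $\mathcal A_{0,n}$ and $G_n(\mathbf f_n)$. Call its extension $W_n^\delta$.

The norm $\|G_n-W_n^\delta\|_{\mathcal F}$ can be computed on $\mathcal F_0$. By (19),
$$\mathbb E\big(1\wedge\|G_n-W_n^\delta\|_{\mathcal F}\big)\le\mathbb E\Delta_n+\mathbb E\|G_n\|_{\mathcal F(\mathbf P_n,\delta\sigma_n)}+\omega(\delta)\,\mathbb E\sigma_n.$$
By Proposition 4.1, (18) and (2), the processes $W_n:=W_n^{\delta_n}$ satisfy (4) if $\delta_n\to0$ slowly enough. ∎

### Proof of Theorem 2

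In this proof the constants $C$ are universal. Put $c_l:=\min(a_{3l+2},l^{-1/2})$. This sequence is nonincreasing, and $\sum c_l^2=\infty$ by Cauchy's condensation test.

#### Step 1: The class

We build a tree with levels $\mathcal V_l$ of cardinality $n_l$. The level $\mathcal V_1$ consists of the root. Given $\mathcal V_l$, choose a bijection
$$L:\mathcal V_l\to\{4^j:\ n_l<j\le2n_l\}.$$
Set $E_l:=\{1,\dots,64^{n_l}\}$, and
$$\mathcal V_{l+1}:=\{(v,B):\ v\in\mathcal V_l,\ B\subset E_l,\ |B|\le L(v)\},$$
where $(v,B)$ is a child of $v$. Then $64n_l\le n_{l+1}\le n_l2^{64^{n_l}}$. By induction, $64^{l-1}\le n_l\le t_{3l}$. All the labels $L(v)$ in the tree are distinct, so
$$\sum_{l\ge r}\sum_{v\in\mathcal V_l}L(v)^{-1/2}\le2^{-n_r}.\tag{20}$$

Let $\mathfrak X=\prod_lE_l$, and let $P$ be the product of the uniform laws. For $u=(v,B)\in\mathcal V_{l+1}$, define
$$e_u(x):=c_lL(v)^{-1/2}1_B(x_l).$$
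If $v_1,\dots,v_{q+1}=u$ is the branch from the root to $u$, put $f_u:=\sum_{l\le q}e_{v_{l+1}}$. The class $\mathcal F$ of all the $f_u$ is countable. By (20), its members take values in $[0,1]$.

#### Step 2: Its Gaussian modulus

Fix a finitely supported probability measure $Q$. For each $l$, the variables $z_{l,y}:=Z_Q(1_{\{x_l=y\}})$, $y\in E_l$, are independent, and their variances add up to one. Let $|z_l|$ be their Euclidean norm. For $v\in\mathcal V_l$, set
$$A_v:=L(v)^{-1/2}\max_{|B|\le L(v)}\sum_{y\in B}|z_{l,y}|,\qquad\alpha_v:=\mathbb EA_v.$$
Then $|Z_Q(e_u)|\le c_lA_v$ for every child $u$ of $v$. Moreover $\alpha_v\le\mathbb E|z_l|\le1$, and $\operatorname{Var}A_v\le1/L(v)$ by concentration.

Let $m_i$ be the average of the $i$ largest of the $|z_{l,y}|$. It is nonincreasing in $i$, so
$$A_v^2=L(v)\,m_{L(v)}^2\le2\sum_{L(v)/2<i\le L(v)}m_i^2.$$
These ranges of $i$ are disjoint. Hardy's inequality $\sum m_i^2\le4|z_l|^2$ thus gives $\sum_{v\in\mathcal V_l}\alpha_v^2\le8$.

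Call $c_l\alpha_v$ the *value* of $v\in\mathcal V_l$. The fourth powers of all the values have sum at most $8\sum l^{-2}<16$. So, for each $l$, at most $16^{l+1}$ nodes of the whole tree have value above $2^{-l}$. Let $\mathcal M_l$ be the set of those $u\in\mathcal V_{l+1}$ such that $u$, or one of its descendants, has value above $2^{-l}$. Then $|\mathcal M_l|\le16^{l+1}$.

Fix $r\geq1$. For a finite branch $(v_l)$, write $\tilde f=\sum_{l\ge r}e_{v_{l+1}}$. Let $l_1<l_2<\cdots$ be the indices $l$ in this sum with $v_{l+1}\notin\mathcal M_l$. The value of $v_{l_1}$ is at most $c_r$. The node $v_{l_{i+1}}$ is either $v_{l_i+1}$ or one of its descendants, so its value is at most $2^{-l_i}$. The values of the $v_{l_i}$ therefore add up to at most $c_r+2^{1-r}$. Hence, for all branches simultaneously,
$$|Z_Q(\tilde f)|\le c_r+2^{1-r}+\sum_{l\ge r}\sum_{u\in\mathcal M_l}|Z_Q(e_u)|+\sum_{l\ge r}\sum_{v\in\mathcal V_l}|A_v-\alpha_v|.$$
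Taking expectations and using (20), we get
$$\mathbb E\sup_{\tilde f}|Z_Q(\tilde f)|\le c_r+2^{1-r}+\sum_{l\ge r}16^{l+1}2^{-n_l}+2^{-n_r}\le c_r+C2^{-r}.\tag{21}$$
The case $r=1$ shows that $T<\infty$.

Extending branches by empty sets if necessary, write each $f\in\mathcal F$ as $f_v+\tilde f$, with $v\in\mathcal V_r$ and $0\le\tilde f\le2^{-n_r}$. If $\|f-f'\|_{Q,2}<1/n_r$, then $\|f_v-f_{v'}\|_{Q,2}\le2/n_r$. There are at most $n_r^2$ pairs $(v,v')$, so (21) gives
$$\omega(1/n_r)\le\frac2{n_r}\sqrt{2\log(2n_r^2)}+2c_r+C2^{-r}\le2c_r+C2^{-r}.$$
This proves (2). For $k\ge3$, take $r=\lfloor k/3\rfloor$. Then $n_r\le t_k$ and $c_r\le a_k$, which gives the stated bound on $\omega(1/t_k)$.

#### Step 3: The weights

Let $(Y_i)$ be i.i.d. with law $P$, and put $\Gamma_n:=(\sum_{l\le n}c_l^2)^{1/2}\to\infty$. Start from the root $v_1$ and run $n$ stages.

At stage $l$ the node $v_l$ is known. Put $L_l=L(v_l)$, and give each of the next $L_l$ observations the weight $c_l/(\Gamma_n\sqrt{L_l})$. Let $B_l$ be the set of their $l$-th coordinates, and move to $v_{l+1}=(v_l,B_l)$. All the weights after stage $n$ are zero. These weights are predictable, with $\|\boldsymbol\beta_n\|_2=1$ and $\|\boldsymbol\beta_n\|_\infty\le1/\Gamma_n$.

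Fix $l\le n$, and write $e=e_{v_{l+1}}$. The sum $G_n(e)$ has three parts.

- The uncentered terms of stage $l$ add up to $c_l^2/\Gamma_n$. Those of the earlier stages are nonnegative.
- The total weight of stages $1,\dots,l$ is at most $2\sqrt{L_l}/\Gamma_n$, and $P(e)\le\sqrt{L_l}\,64^{-n_l}$. Since $L_l\le16^{n_l}$, centering these stages subtracts at most $2\cdot4^{-n_l}/\Gamma_n$.
- After stage $l$ the function $e$ is known. The later terms form a martingale whose $L^2$ norm is at most $\|e\|_\infty\le2^{-n_l}$.

Summing over $l\le n$ gives
$$\|G_n\|_{\mathcal F}\ge G_n(f_{v_{n+1}})\ge\Gamma_n-\Gamma_n^{-1}-\zeta_n,\qquad\text{where }\mathbb E|\zeta_n|\le1.$$
Hence $\|G_n\|_{\mathcal F}\to\infty$ in probability. ∎
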